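# The Price of Argmax Oracles in Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are lost in fixed-confidence pure exploration when the candidates of a $d$-dimensional linear bandit are accessible only through a linear optimization oracle. With $Q$ oracle calls, the best achievable multiple of the instance-optimal sample complexity is essentially $(1-Q^{-2/d})^{-1}$ if the measurements are listed, and the square of this number if they too are behind an oracle. With polynomially many calls these factors are $\Theta(d/\log d)$ and $\Theta(d^2/\log^2 d)$, and for combinatorial bandits the factor is $\Theta(\sqrt d)$. The upper bounds come from one projection-free algorithm, which is asymptotically optimal as soon as the number of calls may diverge. This answers questions of Katz-Samuels et al. (2020) and Li et al. (2023).

## 1 Introduction

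In pure exploration for linear bandits, a learner takes noisy linear measurements of an unknown vector $\theta\in\mathbb R^d$ in order to solve an optimization problem. Round $t$ consists of picking $x_t$ from a finite set $\mathcal X\subset\mathbb R^d$ of *measurements* and observing $\langle x_t,\theta\rangle$ plus independent standard Gaussian noise. After a number $\tau$ of rounds of its own choosing, the learner must name the best element of a finite set $\mathcal Z\subset\mathbb R^d$ of *candidates*,
$$
z^*=\arg\max_{z\in\mathcal Z}\,\langle z,\theta\rangle , \tag{1}
$$
with error probability at most $\delta$. Best-arm identification is the case $\mathcal X=\mathcal Z$. In combinatorial bandits, $\mathcal X$ is the standard basis and $\mathcal Z\subset\{0,1\}^d$ encodes objects such as paths or matchings. Such sets are too large to enumerate. They are usually accessed through an *argmax oracle*, which solves (1) for any vector in place of $\theta$.

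The learner then spends two resources, samples and oracle calls. With unlimited access to $\mathcal Z$, the optimal number of samples as $\delta\to0$ is $T^*\log(1/\delta)$, where $T^*$ is the value of an instance-dependent covering program. We ask how close to this benchmark one can get with a given number of calls.

Following Soare et al. (2014), Fiez et al. (2019) match the benchmark up to logarithmic factors, and Jedra and Proutière (2020) and Degenne et al. (2020) attain its constant. These methods compare the empirically best candidate with each of its rivals. Oracle-based methods for combinatorial bandits were given by Chen et al. (2014) and Cao and Krishnamurthy (2019), but they are not instance-optimal in general. Chen et al. (2017) obtain the leading term $O(T^*\log(1/\delta))$, with an efficient implementation that needs a stronger, bicriteria oracle. Katz-Samuels et al. (2020) prove a bound of order $T^*\log(1/\delta)+\gamma^*$ up to logarithms, where the squared Gaussian width $\gamma^*$ can be of order $dT^*$. Their oracle-efficient version needs $(T^*+\gamma^*)\log(1/\delta)$ samples, and they leave open whether such a loss is necessary. Tzeng et al. (2023) study semi-bandit feedback, to which we return in Section 2.2.

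Li et al. (2023) reach the optimal posterior exponent in linear bandits using argmax calls and truncated Gaussian sampling. Their method has no stopping rule, because the likelihood ratio test projects onto one half-space per candidate. They ask whether asymptotic optimality at fixed confidence is possible without projections. We know of no earlier lower bound that relates samples to calls. The nearest results are geometric: polynomially many oracle calls determine the radii of a convex body only to within a factor of order $\sqrt{d/\log d}$ (Bárány and Füredi, 1987; Brieden et al., 2001).

**Contributions** We prove matching upper and lower bounds on the *price* of a budget of $Q$ calls. This is the smallest worst-case ratio between the expected number of samples and $T^*\log(1/\delta)$, for small $\delta$.

| Model | Price of $Q=d^{\omega(1)}$ calls | Price of $\mathrm{poly}(d)$ calls |
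|---|---|---|
| $\mathcal X$ listed | $(1+o(1))(1-Q^{-2/d})^{-1}$ | $\Theta(d/\log d)$ |
| $\mathcal X$ behind an oracle, even if $\mathcal X=\mathcal Z$ | $(1+o(1))(1-Q^{-2/d})^{-2}$ | $\Theta(d^2/\log^2d)$ |
| Combinatorial | $\Theta(\sqrt{d/s})$ for $Q=(d/s)^{\Theta(s)}$ | $\Theta(\sqrt d)$ |

The underlying bounds are non-asymptotic, and the lower bounds hold for randomized algorithms with unlimited computation. The question of Li et al. has a positive answer, but any constant approximation factor costs exponentially many calls. For the question of Katz-Samuels et al., a loss is necessary, and its worst-case size is $\sqrt d$.

**Notation** For a positive semidefinite matrix $A$ we write $\|v\|_A^2=v^\top Av$, and $\preceq$ is the semidefinite order. An *allocation* $\alpha\in\mathbb R_{\ge0}^{\mathcal X}$ has the matrix $A(\alpha)=\sum_x\alpha(x)xx^\top$. A *design* is an allocation of total mass one, and its matrix is a *design matrix*. We abbreviate $L=\log(1/\delta)$. In the theorems, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide only universal constants.

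### 1.1 Setting

We assume that $d\ge3$, that $\mathcal X$ spans $\mathbb R^d$, that $|\mathcal Z|\ge2$ and that $z^*$ is unique. The gap of $z$ is $\Delta(z)=\langle z^*-z,\theta\rangle$. The *cell* $\mathcal C(z)$ is the closed cone of parameters for which $z$ is optimal.

The oracle $\mathcal O_{\mathcal Z}(u)$ returns a maximizer of $\langle z,u\rangle$ over $\mathcal Z$. Its tie-breaking rule is arbitrary and is part of the instance. The learner has no other access to $\mathcal Z$. For a known candidate $z$, one call decides whether $\nu\in\mathcal C(z)$.

In the *listed* model, $\mathcal X$ is known. In the *implicit* model, the learner has an oracle $\mathcal O_{\mathcal X}$ and can measure only vectors that this oracle has returned. The total number of calls is $q$. An algorithm is *$\delta$-correct* if it outputs $z^*$ with probability at least $1-\delta$ on every instance.

**Asymptotic Lower Bound** The characteristic time $T^*$ is the value of the covering program
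$$
T^*=\min_{\alpha\ge0}\sum_x\alpha(x)\quad\text{s.t.}\quad \tfrac12\|\nu-\theta\|^2_{A(\alpha)}\ge1\ \text{ for all }\nu\notin\mathcal C(z^*). \tag{2}
$$
By continuity, the constraint extends to every $\nu$ for which $z^*$ is not the unique maximizer. By Cauchy–Schwarz, $\alpha$ is feasible whenever
$$
2\|z^*-z\|^2_{A(\alpha)^{-1}}\le\Delta(z)^2\quad\text{for all }z\ne z^*. \tag{3}
$$
We state complexity bounds for $T^*\ge2$. Taking $\nu=0$ shows that this holds whenever $|\langle x,\theta\rangle|\le1$ on $\mathcal X$.

**Theorem 1** (Garivier and Kaufmann, 2016; Fiez et al., 2019). *Every $\delta$-correct algorithm satisfies $\mathbb E[\tau]\ge T^*\log\frac1{2.4\delta}$, even if it knows $\mathcal X$ and $\mathcal Z$.*

## 2 Pure Exploration with Argmax Calls

Our algorithm alternates between guessing and verifying, as in Karnin (2016). Each phase starts with a pilot estimate whose cost does not depend on $\delta$. The oracles are then used to find a design whose confidence ellipsoid provably fits inside the cell of the guessed candidate. The expensive samples are drawn only if such a design is found.

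There are two parameters, an accuracy $\varepsilon\in(0,1/4]$ and a loss factor $\kappa>1$. Let $\kappa_{\mathcal X}=1$ in the listed model and $\kappa_{\mathcal X}=\kappa$ in the implicit model, and define
$$
\Lambda=\kappa\,\kappa_{\mathcal X},\qquad N(\kappa)=(1-1/\kappa)^{-d/2},\qquad \beta(p)=\sqrt d+\sqrt{2\log(1/p)} .
$$
The norm of a standard Gaussian vector in $\mathbb R^d$ exceeds $\beta(p)$ with probability at most $p$.

**Probes** All searches use a finite set $U$ of unit vectors such that
$$
\max_{u\in U}\langle u,y\rangle\ge\|y\|/\sqrt\kappa\quad\text{for all }y\in\mathbb R^d. \tag{4}
$$
The next lemma is a form of the classical bound for covering a sphere by caps (Rogers, 1963). A proof is in Appendix A.3.

**Lemma 2.** *A set of $O\big(d^2\log d+d\log(1/p)\big)N(\kappa)$ independent uniform unit vectors satisfies (4) with probability at least $1-p$. In particular, some set of size $O(d^2\log d)N(\kappa)$ satisfies (4).*

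A *response* to a matrix $M\succeq0$ is a measurement $x$ with
$$
\kappa_{\mathcal X}\|x\|_M^2\ge\max_{x'\in\mathcal X}\|x'\|^2_M. \tag{5}
$$
In the listed model we scan $\mathcal X$. In the implicit model we take the best of the vectors $x_u=\mathcal O_{\mathcal X}(M^{1/2}u)$ for $u\in U$. This gives (5) by (4), because $\|x_u\|_M\ge\langle x_u,M^{1/2}u\rangle\ge\langle M^{1/2}x',u\rangle$ for every $x'\in\mathcal X$.

**Pilot Estimates** With $O(d^2\log d)$ linear optimizations over $\mathcal X$, one can find $b_1,\dots,b_d\in\mathcal X$ such that every $x\in\mathcal X$ is a linear combination of them with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Let $B=\frac1d\sum_ib_ib_i^\top$ and $H=4d^2B$. Cauchy–Schwarz gives $xx^\top\preceq H$ for all $x\in\mathcal X$. Hence every design matrix is at most $H$.

> **Algorithm 1.** For $k=0,1,2,\dots$:
>
> 1. Set $r_k=(1+\varepsilon)^k$, $\;c_k=\frac{1+\varepsilon}{(1-\varepsilon)^2}\Lambda r_k$, $\;\delta_k=\frac{\delta}{(k+1)(k+2)}$ and $\ell_k=\Big(\frac{\beta(\delta_k)+\beta(\varepsilon^2)}{1-\varepsilon}\Big)^2$.
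> 2. *Pilot.* Measure each $b_i$ exactly $\lceil4dc_k\beta(\varepsilon^2)^2/\varepsilon^2\rceil$ times. Let $\bar\theta$ be the least squares estimate from these samples, and let $\hat z=\mathcal O_{\mathcal Z}(\bar\theta)$.
> 3. Run Algorithm 2 on $(\bar\theta,\hat z,r_k)$ to get a design $\lambda$. If it fails, go to the next phase.
> 4. *Verification.* Measure each $x$ exactly $\lceil\ell_kc_k\lambda(x)\rceil$ times. Let $\hat\theta$ be the least squares estimate from these samples.
> 5. If $\sqrt{c_k}\,\|\hat\theta-\bar\theta\|_{A(\lambda)}+\beta(\delta_k)/\sqrt{\ell_k}\le1$, output $\hat z$ and stop.

**Certified Designs** Algorithm 2 maintains a guess $G$ for the optimal design matrix. It increases $G$ when a probe leaves the cell, and it decreases $G$ when the measurements cannot supply the information that $G$ asks for. Its constants are
$$
D=d\log\frac{4d^2}\varepsilon,\qquad W=\frac{8d^2(D+1)}\varepsilon,\qquad g=\frac{1-\varepsilon}{\kappa_{\mathcal X}},\qquad n=\Big\lceil\frac{2W\log d}{\varepsilon^2g}\Big\rceil .
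$$

> **Algorithm 2.** On input $(\bar\theta,\hat z,r)$, set $G=H$. Repeat the following at most $\lfloor4D/\varepsilon^2\rfloor+1$ times, and fail if nothing has been returned by then.
>
> (a) For each $u\in U$, let $v_u=((1+\varepsilon)rG)^{-1/2}u$ and test whether $\bar\theta+v_u\in\mathcal C(\hat z)$. If the test fails for some $u$, set $M=v_uv_u^\top$ and $\sigma=-1$, and go to (d).
>
> (b) Set $Y_0=0$. For $t=1,\dots,n$, let $x_t$ be a response to
> $$M_t=G^{-1/2}e^{-\varepsilon Y_{t-1}/W}G^{-1/2}\big/\operatorname{tr}e^{-\varepsilon Y_{t-1}/W}.$$
> If $\|x_t\|^2_{M_t}\le g$, set $M=M_t$ and $\sigma=+1$, and go to (d). Otherwise set $Y_t=Y_{t-1}+G^{-1/2}x_tx_t^\top G^{-1/2}$.
>
> (c) Let $\lambda$ be the empirical distribution of $x_1,\dots,x_n$. Return $\lambda$ if $A(\lambda)\succeq(1-\varepsilon)gG$, and fail otherwise.
>
> (d) Update $G^{-1}\leftarrow G^{-1}+\sigma\varepsilon M/(2\operatorname{tr}(GM))$.

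By Carathéodory's theorem, we can reduce the support of the returned design to at most $d^2$ points without changing its matrix. The following lemma is proved in Appendix A.1.

**Lemma 3.** *(i) If Algorithm 2 returns $\lambda$, then $A(\lambda)$ is invertible, and $\mathcal C(\hat z)$ contains every $\nu$ with $\frac{1+\varepsilon}{(1-\varepsilon)^2}\Lambda r\|\nu-\bar\theta\|^2_{A(\lambda)}\le1$.*

*(ii) Suppose that some design matrix $A^\circ\succeq\varepsilon B$ satisfies $r\|\nu-\bar\theta\|^2_{A^\circ}\ge1$ for all $\nu\notin\mathcal C(\hat z)$. Then Algorithm 2 does not fail.*

**Computational Complexity** For $\kappa_{\mathcal X}\le d$, one phase makes $|U|\,\mathrm{poly}(d/\varepsilon)$ calls. The remaining work is least squares, a comparable number of $d\times d$ matrix operations, and the scans of $\mathcal X$ in the listed model. The set $U$ depends only on $d$ and $\kappa$, and we fix it in advance. It can instead be drawn at random, which adds $\delta$ to the error probability and multiplies the number of calls by $O(1+L)$.

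### 2.1 Sample Complexity Bounds

Theorem 4 shows that about $N(\kappa)$ calls suffice for the factor $\Lambda$, and Theorem 5 shows that about as many are necessary. Corollary 7 restates both in terms of the budget.

**Theorem 4 (Upper bound).** *Let $1<\kappa\le d$. Algorithm 1 is $\delta$-correct, and*
$$
\mathbb E[\tau]\le(1+O(\varepsilon))\,\Lambda T^*L+O\Big(\Lambda T^*\big(d^3\varepsilon^{-4}+\log\log(4T^*)\big)\Big),
$$
$$
\mathbb E[q]\le N(\kappa)\,\mathrm{poly}(d/\varepsilon)\log T^* .
$$

The bound on the calls does not depend on $\delta$. Neither bound involves $|\mathcal X|$, $|\mathcal Z|$ or the smallest gap.

**Proof** For least squares on a fixed allocation $\alpha$ with invertible matrix, the estimation error multiplied by $A(\alpha)^{1/2}$ is standard Gaussian. The pilot's matrix is at least $c_k\beta(\varepsilon^2)^2\varepsilon^{-2}H$, and the verification's matrix is at least $\ell_kc_kA(\lambda)$. Conditionally on everything before the respective step, we therefore have
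$$
\mathbb P\big[\sqrt{c_k}\,\|\bar\theta-\theta\|_H>\varepsilon\big]\le\varepsilon^2, \tag{6}
$$
$$
\mathbb P\big[\sqrt{c_k}\,\|\hat\theta-\theta\|_{A(\lambda)}>\beta(p)/\sqrt{\ell_k}\big]\le p\quad\text{for all }p\in(0,1). \tag{7}
$$

*Correctness.* Suppose that phase $k$ stops and that the event in (7) does not occur for $p=\delta_k$. The triangle inequality gives $c_k\|\theta-\bar\theta\|^2_{A(\lambda)}\le1$. By Lemma 3(i), $\theta\in\mathcal C(\hat z)$, so $\hat z=z^*$. A wrong output thus has probability at most $\sum_k\delta_k=\delta$.

*Good phases.* Call a phase *good* if neither the event in (6) nor the event in (7) with $p=\varepsilon^2$ occurs. Given the past, a phase is good with probability at least $1-2\varepsilon^2$. A good phase that reaches the verification stops, because $A(\lambda)\preceq H$ gives
$$
\sqrt{c_k}\,\|\hat\theta-\bar\theta\|_{A(\lambda)}\le\varepsilon+\beta(\varepsilon^2)/\sqrt{\ell_k}=1-\beta(\delta_k)/\sqrt{\ell_k}.
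$$

Let $\rho=\max(T^*,2)/2$, and let $k_*$ be the first $k$ with $r_k\ge\rho/(1-\varepsilon)^3$. We claim that a good phase $k\ge k_*$ reaches the verification. Let $\lambda^*$ be a normalized solution of (2), and let $\nu$ be any parameter for which $z^*$ is not the unique maximizer. Since $c_k\ge\rho$,
$$
\|\nu-\bar\theta\|_{A(\lambda^*)}\ge\rho^{-1/2}-\varepsilon c_k^{-1/2}\ge(1-\varepsilon)\rho^{-1/2}.
$$
In particular $\bar\theta$ is not such a parameter, so $\hat z=z^*$. Moreover, $A^\circ=(1-\varepsilon)A(\lambda^*)+\varepsilon B$ satisfies the hypothesis of Lemma 3(ii), which proves the claim. Phase $k_*+j$ is therefore reached with probability at most $(2\varepsilon^2)^j$, and the algorithm stops almost surely.

*Costs.* Up to rounding, the verification in phase $k$ takes $a_k=\ell_kc_k$ samples. We have $\ell_k\le\ell_{k+1}\le3\ell_k$, so $(1+\varepsilon)a_k\le a_{k+1}\le4a_k$. At most one good phase verifies. The expected cost of all verifications is thus at most
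$$
a_{k_*}+2\varepsilon^2\sum_{k\le k_*}a_k+\sum_{j\ge1}(2\varepsilon^2)^ja_{k_*+j}\le(1+O(\varepsilon))\,a_{k_*}.
$$
Here $c_{k_*}\le(1+O(\varepsilon))\Lambda T^*/2$ and $k_*=O(\varepsilon^{-1}\log T^*)$. The inequality $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, applied with $x^2=2\log(1/\delta_{k_*})$, gives
$$
\ell_{k_*}\le(1+O(\varepsilon))\,2L+O\big(d\varepsilon^{-2}+\log\log(4T^*)\big).
$$
The pilot and the rounding cost $O(d^3\varepsilon^{-3}c_k)$ samples in phase $k$, and so $O(d^3\varepsilon^{-4}c_{k_*})$ in expectation over all phases. This proves the first bound. The second follows because the expected number of phases is $k_*+O(1)$. ∎

**Theorem 5 (Lower bound).** *Let $\kappa>1$ and $\varepsilon\in(0,1/4]$. In each of the two models there is a family of instances with $2\le T^*\le16\kappa d/\varepsilon^2$ and the following property. If a $\delta$-correct algorithm satisfies $\mathbb E[q]\le\varepsilon^2N(\kappa)^{1-2/d}/d$ on every member, then on some member*
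$$
\mathbb E[\tau]\ge(1+\varepsilon)^{-6}\,\Lambda T^*\big((1-\delta-3\varepsilon)L-\log2\big).
$$
*In the listed model, the family is a single instance in which $\mathcal X$ is the standard basis. In the implicit model, all members have $\mathcal X=\mathcal Z$.*

A learner that has made few calls must guard against candidates it has never seen. The next lemma makes this precise. It combines the hidden-spike argument of convex geometry (Brieden et al., 2001) with a change of measure. We say that a query $u$ *exposes* a vector $h$ if $\langle h,u\rangle>\max_{z\in\mathcal Z}\langle z,u\rangle$.

**Lemma 6.** *Fix an instance $(\mathcal X,\mathcal Z,\theta)$. Let $(h,\nu)$ be a random pair such that $h\ne z^*$ is always the unique best element of $\mathcal Z\cup\{h\}$ under $\nu$, and such that each fixed query exposes $h$ with probability at most $\pi$. Consider an algorithm that may abort, and that gives a wrong output with probability at most $\delta$ on every instance. Suppose that on the fixed instance it outputs $z^*$ with probability $p$, and only takes measurements $x$ with $\mathbb E_\nu\langle x,\nu-\theta\rangle^2\le2/T$. Then on that instance*
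$$
\mathbb E[\tau]\ge T\big((p-\pi\,\mathbb E[q])L-\log2\big).
$$

**Proof** We may assume that both expectations are finite. Fix $(h,\nu)$. Let $E$ be the event that the algorithm outputs $z^*$ and no query exposes $h$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the run with the original oracles and the parameters $\theta$ and $\nu$.

Consider the instance with parameter $\nu$ in which $h$ is added to $\mathcal Z$, and also to $\mathcal X$ if both sets share one oracle. Let its oracle give the original answer unless $h$ is exposed. The run on this instance agrees with the run under $\mathbb P'$ until the first exposure, and $z^*$ is a wrong output for it. Hence $\mathbb P'(E)\le\delta$.

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that the expected sum of the per-round divergences is at least the binary relative entropy $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$. Therefore
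$$
\tfrac12\,\mathbb E\sum_{t\le\tau}\langle x_t,\nu-\theta\rangle^2\ge\mathbb P(E)L-\log2 .
$$
Now average over $(h,\nu)$, noting that $\mathbb P$ does not depend on this pair. The left side becomes at most $\mathbb E[\tau]/T$. By a union bound over the queries, $\mathbb P(E)$ averages to at least $p-\pi\,\mathbb E[q]$. ∎

**Proof of Theorem 5** Write $\mathbb R^d=\mathbb R\times\mathbb R^m$, put $\eta=\varepsilon/\sqrt\kappa$, and let $Q$ be the bound on $\mathbb E[q]$ in the statement. Choose a finite set $V\subset\mathbb R^m$ whose convex hull contains the unit ball and whose points have squared norm less than $\min(\kappa,1+\varepsilon)$. Define
$$
\theta=(\tfrac12,0),\qquad z^*=(\eta,0),\qquad \mathcal Z_0=\{z^*\}\cup\big(\{0,-1\}\times V\big).
$$
For a uniform unit vector $w\in\mathbb R^m$, let
$$
h=(0,\sqrt\kappa\,w),\qquad \nu=\Big(\tfrac12,\ \tfrac{(1+\varepsilon)\eta}{2\sqrt\kappa}\,w\Big).
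$$
This pair has three properties.

First, $\langle h,\nu\rangle=(1+\varepsilon)\eta/2$. This exceeds the value of every element of $\mathcal Z_0$, and of every vector $(-1,v)$ with $\|v\|^2\le\kappa$.

Second, a query $(u_0,u')$ can prefer $h$ to all of $\{0\}\times V$ only if $\sqrt\kappa\langle w,u'\rangle>\|u'\|$. By Lemma 9, this has probability at most $\pi=\frac12N(\kappa)^{-(1-2/d)}$. Note that $\pi Q\le\varepsilon^2/(2d)$.

Third, every $x=(x_0,x')$ with $\|x'\|^2\le1+\varepsilon$ satisfies
$$
\mathbb E_\nu\langle x,\nu-\theta\rangle^2\le\frac{(1+\varepsilon)^3\eta^2}{4\kappa m}=\frac2T,\qquad\text{where}\quad T=\frac{8\kappa^2m}{(1+\varepsilon)^3\varepsilon^2}.
$$

*Listed model.* Let $\mathcal X$ be the standard basis and $\mathcal Z=\mathcal Z_0$. Put mass $8(1+\varepsilon)/\varepsilon$ on the first coordinate and $8(1+\varepsilon)^2/\eta^2$ on each of the others. This allocation satisfies (3), so
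$$
T^*\le8(1+\varepsilon)^3\kappa m/\varepsilon^2,\qquad\text{and hence}\qquad T\ge(1+\varepsilon)^{-6}\kappa T^* .
$$
Lemma 6 with $p\ge1-\delta$ gives the claim.

*Implicit model.* Here we also hide the informative measurements. For each orthonormal basis $w_1,\dots,w_m$ of $\mathbb R^m$, let
$$
\mathcal X=\mathcal Z=\mathcal Z_0\cup\{(-1,\pm\sqrt\kappa\,w_j):j\le m\}.
$$
Call the $2m$ new vectors *planted*. The oracle answers as for $\mathcal Z_0$ unless a planted vector is strictly better.

The uniform design on the planted vectors has matrix $A=\operatorname{diag}(1,\frac\kappa mI_m)$. The ratio $2\|z^*-z\|^2_{A^{-1}}/\Delta(z)^2$ is at most $8(1+(1+\varepsilon)m/\varepsilon^2)$ if $z$ has first coordinate $0$, and at most $8(1+m)$ if it has first coordinate $-1$. By (3),
$$
T^*\le8(1+\varepsilon)^2m/\varepsilon^2,\qquad\text{and hence}\qquad T\ge(1+\varepsilon)^{-5}\kappa^2T^* .
$$

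Draw the basis uniformly at random. Comparing with $\{-1\}\times V$ shows that a fixed query returns a planted vector with probability at most $2m\pi$. Until this happens, the run agrees with the run on $\mathcal X=\mathcal Z=\mathcal Z_0$, which does not depend on the basis. So for some basis, a planted vector is returned within the first $Q/\varepsilon$ calls with probability at most $2m\pi Q/\varepsilon\le\varepsilon$. Fix this basis. By Markov's inequality, more than $Q/\varepsilon$ calls are made with probability at most $\varepsilon$.

Modify the algorithm to abort when it sees a planted vector. This does not increase its error probability, samples or calls. On the fixed instance it now measures only elements of $\mathcal Z_0$, and it has $p\ge1-\delta-2\varepsilon$. Lemma 6 gives the claim. In both models all means lie in $[-1,1]$, so $T^*\ge2$. ∎

To define the price, consider the instances with $2\le T^*\le2^d$, and the $\delta$-correct algorithms with $\mathbb E[q]\le Q$ on all of them. Let
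$$
\Pi(d,Q)=\limsup_{\delta\to0}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\mathbb E[\tau]}{T^*L},\qquad \kappa(Q)=\frac1{1-Q^{-2/d}} .
$$

**Corollary 7.** *Let $j=1$ in the listed model and $j=2$ in the implicit model.*

1. *If $d\to\infty$ and $\log Q/\log d\to\infty$, then $\Pi(d,Q)=(1+o(1))\,\kappa(Q)^j$.*
2. *For every sufficiently large constant $C$, we have $\Pi(d,d^C)=\Theta\big((d/\log d)^j\big)$.*
3. *Fix $d$, and let $f(\delta)\to\infty$ arbitrarily slowly as $\delta\to0$. Algorithm 1 can be tuned so that, on every instance with $T^*\ge2$, we have $\mathbb E[\tau]/L\to T^*$, and $\mathbb E[q]\le f(\delta)\log T^*$ for small $\delta$.*

**Proof** We have $N(\kappa(Q))=Q$. Since $1-e^{-x}$ is concave,
$$
\kappa(Q^{1-\varepsilon})\le\frac{\kappa(Q)}{1-\varepsilon},\qquad\kappa(Q^{1+\varepsilon})\ge\frac{\kappa(Q)}{1+\varepsilon}.
$$
Fix $\varepsilon$. Apply Theorem 4 with $\kappa(Q^{1-\varepsilon})$ and Theorem 5 with $\kappa(Q^{1+\varepsilon})$. Once $d$ and $\log Q/\log d$ exceed a constant depending on $\varepsilon$, both parameters are at most $d$ and the algorithm makes at most $Q$ calls in expectation. The lower bound then also allows $Q$ calls, and its instances have $T^*\le2^d$. Thus
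$$
(1-3\varepsilon)(1+\varepsilon)^{-8}\le\Pi(d,Q)/\kappa(Q)^j\le1+O(\varepsilon),
$$
which gives the first two claims. For the third, take $\kappa=1+\varepsilon$. Let $\varepsilon\to0$ so slowly that $\varepsilon^{-4}=o(L)$ and $N(\kappa)\,\mathrm{poly}(d/\varepsilon)\le f(\delta)$, and combine Theorems 1 and 4. ∎

The third claim gives the projection-free, asymptotically optimal algorithm that Li et al. (2023) ask for. Theorem 5 shows how late this limit can set in. An algorithm with a bounded number of calls per sample cannot stay within a constant factor of $T^*L$ on all instances, at high confidence, unless $L$ is exponential in $d$.

### 2.2 Combinatorial Candidate Sets

Now let $\mathcal X$ be the standard basis and $\mathcal Z\subset\{0,1\}^d$, and require correctness only on such instances. The sign of each coordinate of $z-\hat z$ is then determined by $\hat z$. The probes need to cover only one orthant, which lowers the price.

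**Theorem 8.** *There is a universal $c>0$ such that the following hold for all integers $1\le s\le cd$.*

1. *A variant of Algorithm 1 satisfies Theorem 4 with $\Lambda=3\sqrt{d/s}$ and with $(5ed/s)^s$ in place of $N(\kappa)$.*
2. *There is an instance with $2\le T^*\le d^2$ on which every $\delta$-correct algorithm with $\delta\le1/8$ and $\mathbb E[q]\le(d/s)^s$ has $\mathbb E[\tau]\ge c\sqrt{d/s}\;T^*L$.*

Taking $s$ constant shows that the price of polynomially many calls is $\Theta(\sqrt d)$. Taking $L$ to be a large power of $d$ shows that no algorithm with $\mathrm{poly}(d,T^*,L)$ calls has sample complexity $o(\sqrt d)\,T^*L+\mathrm{poly}(d,T^*)$. In particular, the bound $T^*L+\gamma^*$ of Katz-Samuels et al. (2020) has no oracle-efficient counterpart, even up to logarithms. Since Lemma 6 allows aborting, this also applies to guarantees that hold with high probability.

**Proof** We prove the first claim here and the second in Appendix A.2. Take $b_i=e_i$, and in step (a) of Algorithm 2 replace $M$ by its diagonal part. Then $G$, every $M_t$ and every design matrix are diagonal, so the replacement changes neither $\operatorname{tr}(GM)$ nor $\operatorname{tr}(A^\circ M)$.

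In the listed model, the proof of Lemma 3 uses (4) only for $y=G^{-1/2}(z-\hat z)$. These vectors lie in the orthant with sign pattern $\mathbf 1-2\hat z$. Let $U$ consist of $(\mathbf 1-2\hat z)/\sqrt d$ together with a $\frac12$-net of the unit sphere of each $s$-dimensional coordinate subspace. Then $|U|\le1+5^s\binom ds\le1+(5ed/s)^s$.

For $y$ in the orthant, let $\mu=\max_{u\in U}\langle u,y\rangle$, and let $y'$ be the restriction of $y$ to its $s$ entries of largest magnitude. We have $\|y\|_1\le\sqrt d\,\mu$ and $\|y'\|\le\frac87\mu$. The other entries are at most $\|y'\|/\sqrt s$ in magnitude, so
$$
\|y\|^2\le\|y'\|^2+\|y\|_1\|y'\|/\sqrt s\le3\sqrt{d/s}\;\mu^2 .
$$
Thus (4) holds on the orthant with $\kappa=3\sqrt{d/s}$, and the rest of the analysis is unchanged. ∎

The instance in the second claim is just as hard under semi-bandit feedback (Appendix A.2). For that feedback, Tzeng et al. (2023) give an asymptotically optimal method whose number of calls grows polynomially with $L$. A limit $\delta\to0$ at fixed $d$ is consistent with our bound. Our bound does imply that no such method can also have a remainder polynomial in $d$ for arbitrary oracle-given sets.

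### 2.3 The Design Routine as a Primal-Dual Method

Algorithm 2 solves the covering program (2) although neither its constraints nor its variables can be listed. Step (b) keeps exponential weights on the directions that are not yet covered, and answers them with the most informative measurement it can find. This is the covering scheme of Garg and Könemann (2007), which Kirschner et al. (2021) apply to the lower-bound program of linear bandits. We use its matrix form (Arora and Kale, 2007).

The outer loop either builds a design that dominates a multiple of $G$, or separates $G$ from the optimal design matrix. Such alternatives are a known way to use approximation oracles (Carr and Vempala, 2002; Hazan et al., 2018). Step (d) is the LogDet update from metric learning (Davis et al., 2007), whose affine invariance keeps condition numbers out of the bounds.

Each side of the program loses a factor $\kappa$, one in searching for violated constraints and one in searching for good measurements. Theorem 5 shows that the two losses must multiply, even when a single oracle serves both purposes.

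## 3 Conclusion

We determined the trade-off between samples and argmax calls in linear pure exploration, with sharp leading constants for general sets and up to constant factors for combinatorial sets.

The remainder in Theorem 4 has order $d^3\Lambda T^*$, so bounds based on Gaussian width can be better at moderate confidence. The price is a worst case over instances, and it does not restrict algorithms that use more about a particular set than its argmax oracle. It remains open to characterize the price instance by instance, and to find the corresponding trade-off for cumulative regret.

## Appendix A Additional Proofs and Technical Lemmas

### A.1 Certified Designs: Proof of Lemma 3

In step (d), let $K=G^{1/2}MG^{1/2}/\operatorname{tr}(GM)$, which is positive semidefinite with trace one. The new inverse is $G^{-1/2}(I+\frac{\sigma\varepsilon}2K)G^{-1/2}$, so $G$ stays positive definite.

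**Part (i).** If a design is returned, then all probes for the current $G$ lie in $\mathcal C(\hat z)$. For every $z\in\mathcal Z$, property (4) with $y=G^{-1/2}(z-\hat z)$ gives
$$
\langle\hat z-z,\bar\theta\rangle\ge\max_{u\in U}\langle z-\hat z,v_u\rangle\ge\frac{\|z-\hat z\|_{G^{-1}}}{\sqrt{(1+\varepsilon)\kappa r}} .
$$
By Cauchy–Schwarz, $\mathcal C(\hat z)$ contains every $\nu$ with $(1+\varepsilon)\kappa r\|\nu-\bar\theta\|_G^2\le1$. Step (c) has checked that $A(\lambda)\succeq(1-\varepsilon)^2G/\kappa_{\mathcal X}$, and the claim follows.

**Part (ii).** Let $t_1,\dots,t_d>0$ be the eigenvalues of $G^{-1}A^\circ$, and define
$$
\Phi(G)=\operatorname{tr}(G^{-1}A^\circ)-\log\det(G^{-1}A^\circ)-d=\sum_i(t_i-1-\log t_i).
$$
Each summand is nonnegative. Since $\frac{\varepsilon}{4d^2}H\preceq A^\circ\preceq H$, we start with $\Phi(H)\le D$.

Consider an update, and let $\varrho=\operatorname{tr}(A^\circ M)/\operatorname{tr}(GM)$.

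- If it comes from (a), then $\operatorname{tr}(GM)=1/((1+\varepsilon)r)$, and $\operatorname{tr}(A^\circ M)\ge1/r$ by hypothesis. So $\varrho\ge1+\varepsilon$.
- If it comes from (b), then $\operatorname{tr}(GM)=1$, and (5) gives $\operatorname{tr}(A^\circ M)\le\max_x\|x\|_M^2\le\kappa_{\mathcal X}g$. So $\varrho\le1-\varepsilon$.

In both cases $\sigma(\varrho-1)\le-\varepsilon$. Using $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$, together with $\operatorname{tr}K^2\le1$, the change in $\Phi$ is
$$
\frac{\sigma\varepsilon}2\varrho-\log\det\Big(I+\frac{\sigma\varepsilon}2K\Big)\le\frac{\sigma\varepsilon}2(\varrho-1)+\frac{\varepsilon^2}4\le-\frac{\varepsilon^2}4 .
$$
There are thus at most $4D/\varepsilon^2$ updates, and step (c) is reached.

It remains to show that the check in (c) succeeds. From $\Phi(G)\le D$ and $\log t\le t/2$ we get $t_i\le2(D+1)$ for all $i$. Hence, for all $x\in\mathcal X$,
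$$
xx^\top\preceq H\preceq\frac{4d^2}\varepsilon A^\circ\preceq WG .
$$
So $P_t=(Y_t-Y_{t-1})/W$ satisfies $0\preceq P_t\preceq I$, and therefore $e^{-\varepsilon P_t}\preceq I-(1-e^{-\varepsilon})P_t$. The Golden–Thompson inequality, $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric $S$ and $S'$, now gives
$$
\operatorname{tr}e^{-\varepsilon Y_t/W}\le\Big(1-(1-e^{-\varepsilon})\frac{\|x_t\|^2_{M_t}}W\Big)\operatorname{tr}e^{-\varepsilon Y_{t-1}/W}.
$$
We have $\|x_t\|^2_{M_t}>g$ for all $t\le n$, and $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon/2)$. Iterating from $\operatorname{tr}e^{0}=d$ and taking logarithms yields
$$
\lambda_{\min}(Y_n)\ge n(1-\varepsilon/2)g-\frac{W\log d}\varepsilon\ge n(1-\varepsilon)g .
$$
Since $Y_n=nG^{-1/2}A(\lambda)G^{-1/2}$, this is the condition in (c). ∎

### A.2 Combinatorial Lower Bound: Proof of Theorem 8, Part 2

Let $a=64s$, and let $R$ be the largest multiple of $20$ with $2aR^2+1\le d$. Put $m=aR^2$ and $k=aR/20$. If $c$ is small enough, then $R=\Theta(\sqrt{d/s})$, $R\ge\max\{180,(d/s)^{1/4}\}$ and $d\le3m$.

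**The instance.** We use one special coordinate $o$ and two disjoint blocks $F$ and $P$ of $m$ coordinates each. For $S\subset F$ and $J\subset P$, let $z(S,J)$ be the indicator vector of $\{o\}\cup S\cup J$. Let $\theta$ equal $-1$ at $o$, $-1/a$ on $P$, and $0$ elsewhere. Define
$$
\mathcal Z=\{0\}\cup\big\{z(S,J):\ |S|\le a(1+|J|/a)^2\big\}.
$$
Then $z^*=0$. A candidate $z(S,J)$ has gap $\Delta=1+|J|/a$ and squared norm at most $2a\Delta^2$. So mass $4a$ on every coordinate satisfies (3), and $2\le T^*\le4ad\le\min(d^2,12am)$.

**The hidden candidate.** Draw $S\subset F$ of size $k$ and $J\subset P$ of size $a$ uniformly at random. Let $h=z(S,J)$ and $\nu=\theta+\frac3k\mathbf 1_S$. Then $\langle h,\nu\rangle=1$. Since $k\ge9a$, an element of $\mathcal Z$ with gap $\Delta$ has value at most
$$
\tfrac3k\min(k,a\Delta^2)-\Delta\le\Delta\big(3\sqrt{a/k}-1\big)\le0 .
$$
So $h$ is the unique best candidate under $\nu$. For every coordinate $i$ we have $\mathbb E\langle e_i,\nu-\theta\rangle^2\le9/(km)$. We may therefore take $T=2km/9\ge RT^*/1080$ in Lemma 6.

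**The exposure probability.** Fix a query $u$, and write $u(I)=\sum_{i\in I}u_i$. Rank the coordinates within each block by decreasing $u_i$. Let $\phi_j=\min(1,\sqrt{a/j})$, and let $\xi$ be the sum of $\phi_j$ over the ranks $j$ of the elements of $S$. We show that $u$ does not expose $h$ when both of the following hold:

- (A) at least $a/2$ elements of $J$ have rank larger than $aR$;
- (B) $\xi\le a/2$.

Let $u_P$ be the sum of the positive entries of $u$ on $P$. Let $t\ge0$ be the negative part of the entry of rank $aR$ on $P$. By (A),
$$
u(J)\le u_P-ta/2 . \tag{8}
$$
Define $\Gamma=\max\{u(S')+u(J'):z(S',J')\in\mathcal Z\}-u_P$. All nonzero candidates contain $o$. By (8), it therefore suffices to show that $u(S)\le\Gamma+ta/2$.

For any $i\le aR$, the positive entries of $P$ together with its top $i$ entries form a set $J'$ with $|J'|\ge i$ and $u(J')\ge u_P-ti$. With $i=0$, this set can be combined with any $S'$ of size at most $a$. With $i=\lfloor\sqrt{aj}\rfloor$ and $j\le m$, it can be combined with any $S'$ of size at most $j$. Let $w_1\ge\dots\ge w_m\ge0$ be the positive parts of the entries of $u$ on $F$. It follows that
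$$
\sum_{i\le a}w_i\le\Gamma,\qquad \sum_{i\le j}w_i\le\Gamma+t\sqrt{aj}\quad\text{for all }j\le m. \tag{9}
$$

Now truncate at $w_a$. Let $\bar w_j=\min(w_j,w_a)$, let $\Gamma_0=\sum_j(w_j-\bar w_j)$, and let $b=\Gamma-\Gamma_0+ta$. The first part of (9) gives $aw_a\le\Gamma-\Gamma_0$, so $\Gamma_0\le\Gamma$ and $\bar w_j\le b/a$ for all $j$. For $j>a$, the second part gives
$$
j\bar w_j\le\sum_{i\le j}\bar w_i\le\Gamma-\Gamma_0+t\sqrt{aj}\le b\sqrt{j/a}.
$$
Hence $\bar w_j\le b\phi_j/a$ for every $j$. With (B), we obtain the required bound
$$
u(S)\le\Gamma_0+b\xi/a\le\Gamma_0+b/2\le\Gamma+ta/2 .
$$

The top $aR$ ranks are a fraction $1/R$ of $P$. By a union bound, (A) fails with probability at most $2^aR^{-a/2}\le R^{-a/8}$.

For (B), let $\mu=\frac12\log R\ge1$. Fewer than $a\mu^2$ ranks have $\mu\phi_j>1$, and for these $e^{\mu\phi_j}\le\sqrt R$. For the others, $e^{\mu\phi_j}-1\le2\mu\phi_j$. Since $\sum_j\phi_j\le2aR$ and $\mu\le\sqrt R$,
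$$
\sum_{j\le m}(e^{\mu\phi_j}-1)\le a\mu^2\sqrt R+4\mu aR\le5\mu aR .
$$
The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). Thus
$$
\mathbb E\,e^{\mu\xi}\le(1+5\mu aR/m)^k\le e^{\mu a/4}.
$$
By Markov's inequality, (B) fails with probability at most $e^{-\mu a/4}=R^{-a/8}$.

**Conclusion.** We may take $\pi=2R^{-a/8}\le2(d/s)^{-2s}$, so $\pi\,\mathbb E[q]\le1/4$. The enlarged instances in Lemma 6 are combinatorial, so the lemma applies. For $\delta\le1/8$ it gives
$$
\mathbb E[\tau]\ge T\big(\tfrac58L-\log2\big)\ge\tfrac14TL\ge\frac{R}{4320}\,T^*L . \qquad ∎
$$

Under semi-bandit feedback, the learner plays a candidate and observes each of its coordinates with independent noise. Since $z(F,P)\in\mathcal Z$, the characteristic time of this instance is then at most $4a$. One round has divergence at most $\frac12\|\nu-\theta\|^2=9/(2k)$. The proof of Lemma 6 therefore applies with $T=2k/9$, and the ratio is again $\Omega(R)$.

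### A.3 Technical Lemmas

The first coordinate of a uniform unit vector in $\mathbb R^m$, for $m\ge2$, has density proportional to $(1-x^2)^{(m-3)/2}$ on $[-1,1]$.

**Lemma 9.** *If $w$ is a uniform unit vector in $\mathbb R^m$ and $t\in(0,1)$, then $\mathbb P[w_1\ge t]\le\frac12(1-t^2)^{(m-1)/2}$.*

**Proof** Substitute $1-x^2=(1-t^2)(1-y^2)$ with $y\in[0,1]$. Then $x\ge y$, so $dx=(1-t^2)(y/x)\,dy\le(1-t^2)\,dy$. Hence
$$
\int_t^1(1-x^2)^{\frac{m-3}2}dx\le(1-t^2)^{\frac{m-1}2}\int_0^1(1-y^2)^{\frac{m-3}2}dy .
$$
The last integral is half of the normalizing constant. ∎

**Proof of Lemma 2** Let $t=\kappa^{-1/2}$, $\omega=1-t^2$ and $\gamma=\omega/(4d)$. The interval $[t+\gamma,t+2\gamma]$ lies in $[0,1]$, and on it $1-x^2\ge\omega(1-1/d)$. For $d\ge3$ the normalizing constant of the density is at most $2$, and $(1-1/d)^{(d-3)/2}\ge\frac12$. So a uniform unit vector $u\in\mathbb R^d$ and a fixed unit vector $y$ satisfy
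$$
\mathbb P[\langle u,y\rangle\ge t+\gamma]\ge\frac\gamma4\,\omega^{(d-3)/2}=\frac1{16d\sqrt\omega\,N(\kappa)} .
$$
Take a $\gamma$-net of the sphere with at most $(12d/\omega)^d$ points. If each net point has inner product at least $t+\gamma$ with some $u\in U$, then (4) holds. By a union bound, this fails with probability at most $p$ once
$$
|U|\ge16d\sqrt\omega\,N(\kappa)\big(d\log(12d/\omega)+\log(1/p)\big).
$$
Since $\omega\le1$ and $\sqrt\omega\log(1/\omega)\le1$, the claim follows. ∎
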